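# Minimax confidence intervals for post-model-selection predictors at a freshly drawn regressor vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** PoSI intervals for a post-model-selection predictor guard against selectors that exploit the regressor vector $x_0$ at which one predicts. We study the case where $x_0$ is a new draw from the distribution of the training regressors and coverage is averaged over this draw. We construct intervals that are valid in finite samples after arbitrary model selection, and we determine the minimax length among all intervals.

Let $k$ of $p$ regressors be selected from $n$ observations, with $k=o(p)$ and $k=o(n)$, and put $\eta=n^{-1}\log\binom pk$. For the design-dependent target we assume Gaussian errors with known variance $\sigma^2$, and nothing about the regressor distribution or the regression function. If $\eta\to0$, the minimax half-length at level $1-\alpha>1/2$ is asymptotic to $\sigma\sqrt{\eta/\alpha}$. It stays bounded if $\eta$ has a limit below $\log\frac1{1-\alpha}$, and it is infinite if the limit is above this value. For the design-independent target and jointly Gaussian data with unknown covariance, it is asymptotic to $\Phi^{-1}(1-\alpha/2)\sqrt{2\eta}$ residual standard deviations if $\eta\to0$ and $k\to\infty$. The price of selection is then of order $\sqrt{\log(p/k)}$, whereas PoSI intervals pay $\sqrt{k\log(p/k)}$ already for independent Gaussian regressors.

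AMS Mathematics Subject Classification: 62F25, 62J05, 62C20.

## 1 Introduction and overview

Confidence intervals that ignore a preceding model selection step are generally invalid. The PoSI intervals of Berk et al. (2013) restore validity for every selection procedure, by covering the coefficients of all submodels simultaneously. Bachoc, Leeb and Pötscher (2019), henceforth BLP, developed this approach for the predictor at a regressor vector $x_0$. They consider a *design-dependent* target, defined by projection in the sample, and a *design-independent* target, defined by projection in the population.

BLP also identify the costs. The multiplier of the standard error can be of order $\sqrt p$, even for orthogonal designs. Its exact value requires a search over all models and knowledge of all components of $x_0$. An independent variance estimator is needed. For the design-independent target, validity is asymptotic and rests on a condition on the selector.

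Our starting point is a gap between their targets and their intervals. The targets are justified by optimality properties that take $x_0$ to be random and independent of the selected model (BLP, Remarks 2.8 and 3.2). The multiplier, however, allows the selector to be tailored to $x_0$. We ask how short a universally valid interval can be when $x_0$ is a new case from the population. Coverage is then averaged over $x_0$. This is weaker than coverage at every $x_0$, and it is the natural requirement when a fitted model is applied to future cases.

For the design-dependent target we give an explicit interval that is valid for every regressor distribution and every regression function, under Gaussian errors. A variant needs no external variance estimator. Another variant covers the true regression function when the variance is known. For known variance we find the exact minimax constant when $k\log(p/k)=o(n)$ and $k=o(p)$. We also find a sharp threshold: bounded length ceases to be possible when the number of models passes $(1-\alpha)^{-n}$ on the exponential scale.

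For the design-independent target and jointly Gaussian data we give an interval that is valid in finite samples, for any $p$ and without conditions on the selector. For growing models in the regime just mentioned it is minimax to first order, even against intervals designed for one particular selector. We also obtain the exact minimax length for exponentially many disjoint models, where no threshold occurs. Under a bound on fourth moments alone, a different interval attains the order $\sqrt{k\log(ep/k)/n}$.

Work on PoSI since BLP has mainly treated fixed contrasts or coefficient vectors; see Bachoc, Blanchard and Neuvial (2018), Bachoc, Preinerstorfer and Steinberger (2020), and Kuchibhotla et al. (2020). Two papers are particularly close to ours. Leeb (2009) uses Gaussian pivots and a union bound to obtain prediction intervals for a new *response* when the number of models is subexponential. Kuchibhotla et al. (2023) prove the rate $\sqrt{k\log(ep/k)/n}$ for least squares, uniformly over submodels, under tail and eigenvalue conditions.

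Average coverage goes back to Wahba (1983) and Nychka (1988); see also Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022). Weighted union bounds for confidence balls appear in Baraud (2004). Our upper bounds combine these ideas with Vapnik–Chervonenkis (VC) theory. To our knowledge, the minimax constants, the threshold and the constructions proving them are new.

Sections 2 and 3 treat the two targets. Section 4 compares our intervals with the PoSI intervals, and Section 5 concludes. Proofs are in Appendices A–C.

## 2 Intervals for the design-dependent target

### 2.1 The framework

Let $(x_i,y_i)$, $0\le i\le n$, be i.i.d. in $\mathbb R^p\times\mathbb R$, and let $\mathcal L$ be the law of $x_i$. The training data $D=(X,Y)$ consist of observations $1,\dots,n$. A universe $\mathcal M$ is a collection of non-empty sets $M\subseteq\{1,\dots,p\}$ with $|M|<n$. Write $X[M]$ and $x_0[M]$ for the selected columns and components, and $P_M$ for the projection on the column space of $X[M]$. With $^+$ denoting the Moore–Penrose inverse, put
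$$\hat\beta_M=X[M]^+Y,\qquad \hat\theta_M=x_0[M]'\hat\beta_M,\qquad RSS_M=\|Y-P_MY\|^2,\qquad \hat\sigma_M^2=\frac{RSS_M}{n-|M|}.$$

A *selector* $\hat M$ is a possibly randomized function of $D$ with values in $\mathcal M$. An *interval rule* assigns a possibly randomized interval $I_M(D,x_0)$ to each $M$. All randomization is independent of the observations. Given targets $\theta_M$ and a class of distributions, the rule is *valid* if
$$P(\theta_{\hat M}\in I_{\hat M})\ge1-\alpha\quad\text{for every distribution in the class and every selector.}\tag{1}$$
Our finite-sample results establish the following property, for given $\alpha,\gamma\in(0,1)$:
$$P\Big(\min_{M\in\mathcal M}P(\theta_M\in I_M\mid D)\ge1-\alpha\Big)\ge1-\gamma.\tag{2}$$
Property (2) with $\alpha-\gamma$ in place of $\alpha$ implies (1).

Fix weights $\pi_M>0$ with $\sum_M\pi_M\le1$, and put $h_M=\log(1/(\gamma\pi_M))$. If models of all sizes are allowed, one may take $1/\pi_M=k(k+1)\binom pk$ for $|M|=k$. Then
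$$h_M\le k\log(ep/k)+\log(k(k+1)/\gamma).$$
Throughout, $z=\Phi^{-1}(1-\alpha/2)$, and chi-square variables in the same expression are independent.

For the rest of this section we assume
$$y_i=f(x_i)+u_i,\qquad u_i\sim N(0,\sigma^2)\text{ independent of }x_i,\tag{3}$$
where $\mathcal L$ and the measurable function $f$ are arbitrary. Write $\mu=(f(x_i))_{1\le i\le n}$ and $U=Y-\mu$. The design-dependent target is $\theta_M^{(n)}=x_0[M]'X[M]^+\mu$.

### 2.2 The intervals

Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For $k=|M|$ and $d=k+1$, let $a_M$ be the largest $a\in[0,\alpha-d/n]$ such that
$$n\,\mathrm{kl}(a,\alpha-d/n)\ge h_M+4d\log(3n/d)+\log6.\tag{4}$$
Set $a_M=0$ if there is none. Whenever $a_M=0$, the intervals below are the whole line. Note that $a_M\to\alpha$ if $(k+h_M)/n\to0$. Let $q_M$ be the upper $\gamma\pi_M/3$-quantile of $\chi^2_d$, and let $\ell$ be the lower $\gamma/3$-quantile of $\chi_n^2$.

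**Theorem 2.1.** *Assume (3).*

*(a) The intervals $\hat\theta_M\pm\sigma\sqrt{q_M/(na_M)}$ satisfy (2) for the targets $\theta_M^{(n)}$.*

*(b) This remains true if $\sigma^2q_M$ is replaced by $r_M\,RSS_M$, where $r_M$ is the upper $\gamma\pi_M/3$-quantile of $\chi_k^2/\chi^2_{n-k}$.*

*(c) The intervals $\hat\theta_M\pm R_M/\sqrt{na_M}$, where*
$$R_M=\sigma\sqrt{q_M}+\big(RSS_M-\sigma^2\ell+\sigma^2q_M\big)_+^{1/2},$$
*satisfy (2) for the standard target $f(x_0)$.*

These intervals use only $Y$, $X[M]$ and $x_0[M]$, and they require no search over models. Those in (b) do not involve $\sigma$.

For fixed $\gamma$, the proof of (c) shows that, with probability at least $1-\gamma$ and for all $M$,
$$R_M\le\|\mu-P_M\mu\|+3\sigma\sqrt{q_M}+O_p(\sigma n^{1/4}).\tag{5}$$
The last term is familiar from confidence balls (Baraud, 2004; Nickl and van de Geer, 2013).

**Remark 2.2.** *(Selectors that see the new cases)* Suppose (2) holds and intervals are computed for $m$ new i.i.d. cases. By Hoeffding's inequality, with probability at least $1-2\gamma$ the proportion of misses is at most $\alpha+\sqrt{h_M/(2m)}$ for all $M$. The selector may therefore inspect the new regressors if $m$ is large compared with $h_M$.

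### 2.3 The minimax length as a function of $p$

Let $\sigma$ be known, let the universe be $\mathcal M_k=\{M:|M|=k\}$, and put $\eta_n=n^{-1}\log|\mathcal M_k|$. Both $k$ and $p$ may depend on $n$. If $p/k\to\infty$, then $\eta_n\sim k\log(p/k)/n$.

Let $w_n^*$ be the infimum of all $w$ for which some rule with half-length at most $w\sigma$ is valid for $\theta_M^{(n)}$ under all $(\mathcal L,f)$. Define $w_n^\circ$ in the same way for rules centered at $\hat\theta_M$. The competing rules may use all of $X$ and $x_0$.

**Theorem 2.3.** *Let $\alpha<1/2$, $k/n\to0$ and $p/k\to\infty$.*

*(a) If $\eta_n\to0$, then*
$$w_n^*\sim\sqrt{\eta_n/\alpha}\qquad\text{and}\qquad w_n^\circ\sim\sqrt{2\eta_n/\alpha}.$$

*(b) Let $\eta_n\to\eta<\infty$. If $\eta<\log\frac1{1-\alpha}$, then $w_n^\circ$ is eventually bounded. If $\eta>\log\frac1{1-\alpha}$, then $w_n^*=\infty$ for all large $n$.*

The intervals of Theorem 2.1(a) attain $w_n^\circ$ in part (a). The further factor $\sqrt2$ comes from a random shift of the center, as in the smoothed Chebyshev inequality of Huber (2019). We use this shift only to identify the exact constant.

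The threshold has a simple explanation. Beyond it, the selector can find a model whose regressors are extreme on a part of the population that has mass greater than $\alpha$ but contains no training case.

**Remark 2.4.** *(Adapting to the design)* The half-length in Theorem 2.1(a) may be replaced by the smallest $w$ with the following property: every vector of norm at most $\sigma\sqrt{q_M}$ in the column space of $X[M]$ has at most $na_M$ coordinates exceeding $w$ in absolute value. Property (2) still holds for every $\mathcal L$.

If $\mathcal L$ is centered Gaussian and nonsingular, this half-length is at most $(1+o_p(1))z\sigma\sqrt{2\eta_n}$ for all $M$. Here we assume the conditions of Theorem 2.3(a), equal weights and fixed $\gamma$.

## 3 Intervals for the design-independent target

We now drop (3). Let $\beta_M^\star$ minimize $E(y_0-x_0[M]'b)^2$ over $b$, and let $\sigma_M^2$ be the minimum. The design-independent target is $\theta_M^\star=x_0[M]'\beta_M^\star$.

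Let $\mathcal G$ be the class of all centered Gaussian laws of $(x_0,y_0)$ with nonsingular covariance matrix. For $k=|M|$, let $t_M$ be the upper $\gamma\pi_M$-quantile of
$$T=\frac{\chi^2_k}{\chi^2_{n-k}\,\chi^2_{n-k+1}}.$$

**Theorem 3.1.** *Under every law in $\mathcal G$, the intervals $\hat\theta_M\pm z\sqrt{t_M\,RSS_M}$ satisfy (2) for the targets $\theta^\star_M$. If $u=h_M+\log3<(n-k)/4$, their half-length is at most*
$$z\hat\sigma_M\,\frac{\sqrt k+\sqrt{2u}}{\sqrt{n-k}-2\sqrt u}.\tag{6}$$

No sparsity or eigenvalue condition is needed, and $p$ may exceed $n$.

Let $c_n^*$ be the infimum of all $c$ for which some rule with half-length at most $c\hat\sigma_M$ is valid for $\theta_M^\star$ over $\mathcal G$. Here $I_M$ may use all of $D$, but only the components $x_0[M]$ of $x_0$. For $\eta>0$ define
$$\psi(\eta)=\frac{\sqrt{1-s}}{s},\qquad\text{where }s\in(0,1)\text{ solves }\ s-1-2\log s=2\eta.\tag{7}$$
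Then $\psi(\eta)\sim\sqrt{2\eta}$ as $\eta\to0$, and $\psi(\eta)\sim e^{\eta+1/2}$ as $\eta\to\infty$.

**Theorem 3.2.** *Let $\mathcal M$ consist of $N$ models of size $k$. Suppose that $k\to\infty$, $k/n\to0$, $(\log N)/k\to\infty$, and that $\eta_n=n^{-1}\log N$ is bounded.*

*(a) We have $c_n^*\le(1+o(1))\,z\psi(\eta_n)$. This bound is achieved by the intervals of Theorem 3.1.*

*(b) If $\mathcal M=\mathcal M_k$ and $\eta_n\to0$, then*
$$c_n^*\sim z\sqrt{2k\log(p/k)/n}.$$
*The lower bound persists if the rule may use all of $x_0$ and has to be valid only for the selector that retains the $k$ smallest $|X_j'Y|$, where $X_j$ is the $j$-th column of $X$.*

*(c) If the models in $\mathcal M$ are pairwise disjoint, then $c_n^*\sim z\psi(\eta_n)$.*

By (c), no bound that depends on the universe only through $N$ and $k$ can improve on (a). The next result shows that the order in (b) can be achieved without normality, linearity or homoskedasticity.

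**Theorem 3.3.** *Let $\kappa\ge1$ be given. Suppose that, for each $M\in\mathcal M$, the vector $\zeta=(x_0[M]',y_0)'$ has a finite, nonsingular second moment matrix and satisfies*
$$E(v'\zeta)^4\le\kappa\,\big(E(v'\zeta)^2\big)^2\qquad\text{for all }v.$$
*There is a rule, depending on the distribution only through $\kappa$, that satisfies (2) for $\theta_M^\star$. With probability at least $1-\gamma$, its half-length is at most*
$$C\sigma_M\sqrt{\frac{\kappa(|M|+h_M)}{\alpha n}}$$
*for all $M$ with $\kappa(|M|+h_M)\le n/C$. Here $C$ is a universal constant.*

This rule is centered at a median-of-means predictor, following ideas of Mendelson and Zhivotovskiy (2020) and Depersin (2020). We make no claim about its computational cost.

## 4 Comparison with the PoSI intervals

Assume (3) with known $\sigma$, and put $s_M'=x_0[M]'X[M]^+$. The shortest interval of BLP is $\hat\theta_M\pm K_1(x_0)\sigma\|s_M\|$. Here $K_1(x_0)$ is the $(1-\alpha)$-quantile, given $X$ and $x_0$, of $\max_M|s_M'U|/(\sigma\|s_M\|)$.

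**Proposition 4.1.** *Let $\mathcal M=\mathcal M_k$, $k\to\infty$, $p/k\to\infty$, $\eta_n\to0$ and $\alpha<1/2$.*

*(a) If $\mathcal L=N(0,I_p)$, then $K_1(x_0)/\sqrt{2k\log(p/k)}\to1$ in probability. Moreover, $n\|s_{\hat M}\|^2/k\to1$ in probability for every sequence of selectors.*

*(b) Let $K_n$ be constants such that $\hat\theta_M\pm K_n\sigma\|s_M\|$ is valid for $\theta_M^{(n)}$, in the sense of (1), under all $(\mathcal L,f)$. Then $K_n\ge(1-o(1))\sqrt{2k\log(p/k)}$.*

By (a), the large PoSI constant occurs at typical vectors $x_0$. The interval of Theorem 2.1(a) is then shorter by the factor $\sqrt{\alpha k}$, and that of Remark 2.4 by at least $\sqrt k/z$, to first order. By (b), this gain cannot be obtained for all $\mathcal L$ by lowering the multiplier. The proportionality to the standard error has to be given up.

## 5 Conclusion

When coverage is averaged over a new case, the price of arbitrary model selection is governed by the logarithm of the number of models *per selected regressor*. For $k=o(p)$ and $k\log(p/k)=o(n)$ we have determined this price exactly in two settings. These are the design-dependent target under arbitrary regressor distributions with Gaussian errors of known variance, and the design-independent target under joint normality with $k\to\infty$.

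With exponentially many models the two settings differ. The first has a sharp threshold, while the second has a finite minimax length at every exponential rate. We have not determined the exact constants for $\mathcal M_k$ when $k$ is proportional to $p$, or when $\eta_n$ has a positive limit and the minimax length is finite.

## Appendix A: Proofs for Section 2

We use three standard facts.

**(F1)** $P(\chi_m^2>(\sqrt m+\sqrt{2u})^2)\le e^{-u}$ and $P(\chi_m^2<m-2\sqrt{mu})\le e^{-u}$ (Laurent and Massart, 2000).

**(F2)** Suppose a class of sets has at most $S$ traces on any $n$ points. Then the empirical and true probabilities differ by more than $\epsilon$, for some set in the class, with probability at most $8Se^{-n\epsilon^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5).

**(F3)** The singular values of a standard Gaussian $n\times k$ matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

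Fix $M$ and a function $g$. Let $\mathcal A$ consist of the sets $\{x:|x[M]'v-g(x)|>t\}$, with $v\in\mathbb R^k$ and $t\in\mathbb R$. Each is a union of two positivity sets, taken from translates of $d$-dimensional function spaces, where $d=k+1$. Each of these two families has VC dimension at most $d$ (Wenocur and Dudley, 1981). By Sauer's lemma, $\mathcal A$ has at most $(em/d)^{2d}$ traces on $m\ge d$ points. Let $\mathcal L_n$ be the empirical law of $x_1,\dots,x_n$.

**Lemma A.1.** *For $0<a\le\bar\alpha:=\alpha-d/n$,*
$$P\big(\exists A\in\mathcal A:\ \mathcal L(A)>\alpha,\ \mathcal L_n(A)\le a\big)\le2(3n/d)^{4d}e^{-n\,\mathrm{kl}(a,\bar\alpha)}.$$

**Proof.** We use a large second sample, as in Devroye (1982). Draw $n'=\lceil n^2/d\rceil$ further points from $\mathcal L$, and put $m=n+n'\le3n^2/d$. A set with $\mathcal L(A)>\alpha$ contains at least $\lfloor\alpha n'\rfloor$ of the new points with probability at least $1/2$, because a binomial median is at least the integer part of the mean.

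The probability in question is therefore at most twice the probability that some $A$ has $\mathcal L_n(A)\le a$ and contains a proportion of at least
$$\lfloor\alpha n'\rfloor/m\ \ge\ \alpha-(n+1)/m\ \ge\ \bar\alpha$$
of all $m$ points.

Condition on the unordered pooled sample. There are at most $(em/d)^{2d}\le(3n/d)^{4d}$ traces. For each trace with pooled proportion at least $\bar\alpha$, the probability of $\mathcal L_n(A)\le a$ is at most $e^{-n\,\mathrm{kl}(a,\bar\alpha)}$. This is the bound of Hoeffding (1963, Theorems 1 and 4) for sampling without replacement. ∎

**Proof of Theorem 2.1.** By (4) and Lemma A.1, the following holds with probability at least $1-\gamma/3$ for all $M$ with $a_M>0$: if $A\in\mathcal A$ and $\mathcal L_n(A)\le a_M$, then $\mathcal L(A)\le\alpha$. On this event Markov's inequality gives, for every $e(x)=x[M]'v-g(x)$ and every $R\ge0$,
$$\sum_{i=1}^ne(x_i)^2\le R^2\quad\Longrightarrow\quad\mathcal L\big(|e|>R/\sqrt{na_M}\big)\le\alpha.\tag{8}$$

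(a) Take $g=0$ and $v=X[M]^+U$. Then $e(x_0)=\hat\theta_M-\theta_M^{(n)}$, and the sum in (8) is $\|P_MU\|^2$. It exceeds $\sigma^2q_M$ with probability at most $\gamma\pi_M/3$. Sum over $M$.

(b) Condition on $X$, and let $k'\le k$ be the rank of $X[M]$. Then $\|P_MU\|^2/\sigma^2\sim\chi^2_{k'}$ is independent of $RSS_M/\sigma^2$, which is noncentral chi-square with $n-k'$ degrees of freedom. Their ratio is stochastically at most $\chi^2_k/\chi^2_{n-k}$. Proceed as in (a).

(c) Put $b=\mu-P_M\mu$, $Z_1=\|P_MU\|$ and $Z_2=b'U/\|b\|$, with $Z_2=0$ if $b=0$. With probability at least $1-2\gamma/3$, we have $\|U\|^2\ge\sigma^2\ell$ and $Z_1^2+Z_2^2\le\sigma^2q_M$ for all $M$. Moreover,
$$RSS_M-\|U\|^2=(\|b\|+Z_2)^2-Z_1^2-Z_2^2.\tag{9}$$
The triangle inequality in $\mathbb R^2$ now gives
$$\|X[M]\hat\beta_M-\mu\|=(Z_1^2+\|b\|^2)^{1/2}\le(Z_1^2+Z_2^2)^{1/2}+\big|\|b\|+Z_2\big|\le R_M.$$
Apply (8) with $g=f$ and $v=\hat\beta_M$. Finally, (5) follows from (9) and $\|U\|^2-\sigma^2\ell=O_p(\sigma^2\sqrt n)$. ∎

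**Proof of Theorem 2.3.** We may take $\sigma=1$.

*Upper bounds.* Use equal weights, $\gamma=1/\log|\mathcal M_k|$, and $\alpha-\gamma$ in place of $\alpha$. Then $h_M\sim n\eta_n$ and $k=o(h_M)$, so (F1) gives $q_M\le(2+o(1))n\eta_n$. Also $d\log(3n/d)=o(n)$.

Hence, if $\eta<\mathrm{kl}(0,\alpha)=\log\frac1{1-\alpha}$, then $a_M$ converges to the root $a\in(0,\alpha]$ of $\mathrm{kl}(a,\alpha)=\eta$. This proves both upper bounds for $w_n^\circ$.

For $w_n^*$, use the interval $\hat\theta_M+wV\pm w$, where $V$ is independent of everything else and has density $1-|v|$ on $[-1,1]$. Given $e=\hat\theta_M-\theta_M^{(n)}$, this interval misses with probability
$$P\big(w(1+V)<|e|\big)\le e^2/(2w^2).$$
If $\eta_n\to0$, the classes $\mathcal A$ for all $M$ together have $e^{o(n)}$ traces. By (F2),
$$\sup_{M}\sup_{A\in\mathcal A}|\mathcal L(A)-\mathcal L_n(A)|=o_p(1).\tag{10}$$
Apply (10) with the threshold $w(1+V)$ and integrate over $V$. The conditional probability of a miss given $D$ is then at most $\|P_MU\|^2/(2nw^2)+o_p(1)$, uniformly in $M$. Thus $w^2=(1+\epsilon)\eta_n/\alpha$ gives a valid rule for every $\epsilon>0$ and all large $n$.

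*Lower bounds in (a).* Fix $\rho,\epsilon\in(0,1)$. Form $k$ groups of $m=\lfloor p/k\rfloor$ regressors, and set any remaining regressors to zero. A case belongs to cell $c\in\{1,\dots,k\}$ with probability $\rho/k$, and otherwise to no cell. In cell $c$, the regressors of group $c$ are independent random signs. All other regressors are zero.

Let $f(x)=x'\beta$. For this $\beta$, consider the selector that takes from each group the first $j$ maximizing $|X_j'(Y-X\beta)|=|X_j'U|$. A valid rule must cover for each $\beta$ with its own selector. It must therefore also cover on average over $\beta\sim N(0,\tau^2I_p)$.

Let $n_c$ be the number of training cases in cell $c$. For each $c$ we have $n_c/(\rho n/k)\to1$ in probability, and $\log m=o(n/k)$. Given $X$, the variables $Z_j=X_j'U/\sqrt{n_c}$ in group $c$ are standard normal. By Hoeffding's inequality, all their correlations are at most $\epsilon$ with probability tending to one. Slepian's comparison with equicorrelated variables then gives $\max_j|Z_j|\ge(1-\epsilon)\sqrt{2\log m}$ with probability tending to one.

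Columns from different groups are orthogonal. So if $x_0$ is in cell $c$, the error $e=\hat\theta_{\hat M}-\theta_{\hat M}^{(n)}$ satisfies $|e|=\max_j|Z_j|/\sqrt{n_c}$. Consequently,
$$P(|e|>w)\ge\rho-o(1)\qquad\text{for }w\le(1-2\epsilon)\sqrt{2\eta_n/\rho}.\tag{11}$$
Letting $\rho\downarrow\alpha$ and $\epsilon\downarrow0$ proves the lower bound for $w_n^\circ$.

For a general rule, fix $n$ and let $\tau\to\infty$. Given $(D,x_0)$, the vector $P_XU$ is Gaussian, where $P_X$ projects on the column space of $X$. Its covariance $\tau^2XX'(I+\tau^2XX')^{-1}$ tends to $P_X$. Its mean $(I+\tau^2XX')^{-1}P_XY$ tends to zero in probability. Hence the total variation distance between the laws of $(D,x_0,P_XU)$ and $(D,x_0,-P_XU)$ tends to zero.

This sign change leaves $\hat M$ and $I_{\hat M}$ unchanged and replaces $e$ by $-e$. If $|e|>w$, an interval of half-length $w$ cannot contain both $\hat\theta_{\hat M}+e$ and $\hat\theta_{\hat M}-e$. By (11), the probability of a miss is at least $\rho/2-o(1)$. Let $\rho\downarrow2\alpha$ and $\epsilon\downarrow0$.

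*Lower bound in (b).* Choose $\epsilon>0$ with $1-e^{-(1-\epsilon)\eta}>\alpha$. Let the regressors be independent copies of $W+B\xi$. Here $W$ is uniform on $[0,1]$, $B>2$, and $\xi$ is an independent Bernoulli variable with $P(\xi=0)^n=(k/p)^{1-\epsilon}$.

The number of columns of $X$ with all entries in $[0,1]$ is binomial with mean $k(p/k)^\epsilon$. With probability tending to one there are at least $k$ such columns, and we select the first $k$. The Bernoulli components of $x_0$ then satisfy $\xi_0[\hat M]\ne0$ with probability
$$1-(k/p)^{(1-\epsilon)k/n}\to1-e^{-(1-\epsilon)\eta}.$$
For large $n$, the intersection $\mathcal E$ of these two events thus has a probability that exceeds $\alpha$ and does not depend on $B$.

Let $f$ be a constant $c\sim N(0,1)$. The target is $c\,x_0[\hat M]'v$, where $v=X[\hat M]^+\mathbf 1$. On $\mathcal E$ we have $\xi_0[\hat M]'v\ne0$ almost surely. Indeed, this is a rational function of $X[\hat M]$, and it equals one at any full-rank matrix in which a column $j$ with $\xi_{0j}=1$ equals $\mathbf 1$.

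Hence $|x_0[\hat M]'v|\to\infty$ on $\mathcal E$ as $B\to\infty$. Given the observations, $c$ is normal with variance $1/(n+1)$. The probability that $\mathcal E$ occurs and an interval of bounded length covers therefore tends to zero. No such rule is valid. ∎

**Proof of Remark 2.4.** The definition of $w$ ensures $\mathcal L_n(|e|>w)\le a_M$, which is all that the proof of Theorem 2.1(a) needs. Now let $\mathcal L$ be Gaussian. By (F3) and a union bound, $\|X[M]v\|^2\le\sigma^2q_M$ implies $E(x_0[M]'v)^2\le(2+o_p(1))\sigma^2\eta_n$, uniformly in $M$ and $v$. The claim follows from (10) and $a_M\to\alpha$. ∎

## Appendix B: Proofs for Section 3

**Proof of Theorem 3.1.** Fix $M$, and let $\Sigma_M$ be the covariance matrix of $x_0[M]$. The vector $Y-X[M]\beta_M^\star$ is $N(0,\sigma_M^2I_n)$ and independent of $X[M]$. Hence
$$\Delta_M^2:=\|\Sigma_M^{1/2}(\hat\beta_M-\beta_M^\star)\|^2$$
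is distributed as $\sigma_M^2\,g'W^{-1}g$. Here $g\sim N(0,I_k)$ is independent of the standard Wishart matrix $W$ with $n$ degrees of freedom.

The ratio $\|g\|^2/g'W^{-1}g$ is $\chi^2_{n-k+1}$ and independent of $g$ (Muirhead, 1982, Theorem 3.2.12). Also, $RSS_M\sim\sigma_M^2\chi^2_{n-k}$ is independent of $\Delta_M$. Thus $\Delta_M^2/RSS_M$ is distributed as $T$.

With probability at least $1-\gamma$, therefore, $\Delta_M^2\le t_MRSS_M$ for all $M$. Given $D$, the error $\hat\theta_M-\theta_M^\star$ is $N(0,\Delta_M^2)$, which proves (2). Applying (F1) to the three factors of $T$ gives (6). ∎

**Proof of Theorem 3.2.** (a) Use equal weights, $\gamma=1/\log N$, and $\alpha-\gamma$ in place of $\alpha$. With $m=n-k$, we must show that $mt_M\le(1+o(1))\psi(\eta_n)^2$. Passing to subsequences, assume $\eta_n\to\eta$. The case $\eta=0$ follows from (6).

For $\eta>0$, take $s$ from (7) and put $\lambda=m(1-s)/2$. Since $\chi^2_{m+1}$ is stochastically larger than $\chi_m^2$,
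$$E(mT)^\lambda\le\Big(\frac m2\Big)^{\lambda}\,\frac{\Gamma(k/2+\lambda)}{\Gamma(k/2)}\left(\frac{\Gamma(m/2-\lambda)}{\Gamma(m/2)}\right)^2.$$
By Stirling's formula and $k=o(n)$, the logarithm of the right-hand side is
$$\lambda\log(1-s)+\lambda+ms\log s+o(n)=\lambda\log\psi(\eta)^2-n\eta+o(n).$$
Markov's inequality gives
$$P\big(mT>(1+\epsilon)\psi(\eta)^2\big)\le(1+\epsilon)^{-\lambda}e^{-n\eta+o(n)},$$
which is eventually smaller than $\gamma/N$.

(b) Here $p/k\to\infty$. Fix $\epsilon\in(0,1)$ and put $a^2=2(1-\epsilon)\log(p/k)/n$, so that $ka^2\to0$. Let $\omega$ be uniform on $\{-1,1\}^p$. Given $\omega$, let
$$y_i\sim N(0,1),\qquad x_i\mid y_i\sim N(a\omega y_i,I_p).$$
This law belongs to $\mathcal G$, and
$$\theta_M^\star=\frac{a}{1+ka^2}\sum_{j\in M}\omega_jx_{0j}.\tag{12}$$

Put $A=a\|Y\|$ and $Z_j=X_j'Y/\|Y\|$. Given $Y$ and $\omega$, the $Z_j$ are independent $N(A\omega_j,1)$. The event $|Z_j|\le A^{-2}$ has conditional probability at least
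$$2A^{-2}\phi(A+A^{-2})=(p/k)^{-1+\epsilon+o_p(1)},$$
where $\phi$ is the standard normal density. With probability tending to one it therefore occurs for at least $k$ indices, and hence for all selected indices.

Condition on $(D,x_0,y_0)$. The $\omega_j$ are then independent, with log-odds $2AZ_j+2ax_{0j}y_0$. Since the selector uses only $D$,
$$\|x_0[\hat M]\|^2/k\to1\ \text{ in probability},\qquad\max_{j\in\hat M}|x_{0j}|=O_p(\sqrt{\log k}).$$
So the log-odds tend to zero in probability, uniformly over $j\in\hat M$.

By the Berry–Esseen theorem, the conditional law of (12) at $M=\hat M$ is within Kolmogorov distance $o_p(1)$ of a normal law with variance $ka^2(1+o_p(1))$. Finally, $\hat\sigma_{\hat M}^2\le\|Y\|^2/(n-k)=1+o_p(1)$. A rule with half-length at most $c\hat\sigma_M$ thus covers with probability at most $2\Phi(c/(a\sqrt k))-1+o(1)$. Validity forces $c\ge(1-o(1))za\sqrt k$. Let $\epsilon\downarrow0$.

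(c) We construct a selector that returns a model whose sample hides its true coefficients. The device is rejection sampling, as used for channel simulation by Harsha et al. (2010).

Fix $\epsilon\in(0,1)$ and put $\eta'=(1-\epsilon)\eta_n$. Let $s$ solve (7) for $\eta'$; it is bounded away from zero. Put $b=\sqrt{(1-s)/s}$. For a unit vector $\omega\in\mathbb R^{k-1}$, let $Q_\omega$ be the law of $(v,e)$ given by
$$v\sim N\big(0,I+(s^{-1}-1)\omega\omega'\big),\qquad e=b\,\omega'v+\xi,$$
where $\xi\sim N(0,1/s)$ is independent of $v$. With $Q=N(0,I_k)$, direct calculation gives
$$\log\frac{dQ}{dQ_\omega}(v,e)=-\log s-\frac{1-s}2e^2-\sqrt{s(1-s)}\;e\,\omega'v.\tag{13}$$
Under $Q$, this has mean $\eta'$ and variance at most $1-s\le2\eta'$.

Draw independent uniform unit vectors $\omega_M$, $M\in\mathcal M$. Given these, generate each case as follows. Draw $y\sim N(0,1)$ and independent pairs $(v_M,e_M)\sim Q_{\omega_M}$, and set
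$$x[M]=(y-\tau e_M,\ v_M')',\qquad\tau=1/n.$$
This is possible because the models are disjoint. Any remaining regressors are independent standard normal. The resulting law belongs to $\mathcal G$.

Let $\Lambda_M$ be the sum of (13) over the $n$ training pairs of model $M$, and let $B=N^{1-\epsilon/2}$. Accept each model independently with probability $\min(1,e^{\Lambda_M}/B)$. Select the first accepted model, or an arbitrary fixed model if there is none. For each value of $(\omega_M)$ this is a selector.

By Chebyshev's inequality, $Q^n(\Lambda_M>\log B)\to0$. The sample of model $M$, restricted to the event of acceptance, has the sub-probability law $B^{-1}\min(Q^n,BQ_{\omega_M}^n)$. Its mass is $(1-o(1))/B$, so some model is accepted with probability tending to one.

Given acceptance, the joint law of $\omega_M$ and this sample is within total variation $o(1)$ of the product of the uniform law and $Q^n$. These pairs are independent across models and independent of $Y$. Up to an error $o(1)$ in total variation, therefore, $\omega=\omega_{\hat M}$ is uniform and independent of $(D,\hat M)$, and the selected sample has law $Q^n$. Comparing least squares with the coefficient vector $(1,0,\dots,0)'$ gives $\hat\sigma_{\hat M}\le\tau(1+o_p(1))$.

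Write $x_0[\hat M]=(r_0,v_0')'$ and $g_0=\omega'v_0\sim N(0,1/s)$. The variable $r_0+\tau bg_0=y_0-\tau\xi_0$ is independent of $v_0$, so
$$\theta^\star_{\hat M}=\frac{r_0+\tau bg_0}{1+\tau^2/s}.$$
We claim that $g_0$ is asymptotically independent of $x_0[\hat M]$ in total variation. This follows from three observations:

- Since $\omega$ is uniform, $v_0/\|v_0\|$ is independent of $(g_0,\|v_0\|)$.
- We have $\|v_0\|^2=g_0^2+\chi^2_{k-2}$, and a bounded shift of $\chi^2_{k-2}$ is negligible in total variation as $k\to\infty$.
- The variable $r_0$ is an independent standard normal variable plus a shift of order $O_p(\tau)$.

Given everything the rule may use, the target is thus asymptotically normal with standard deviation $(1+o(1))\tau b/\sqrt s=(1+o(1))\tau\psi(\eta')$. Validity forces $c\ge(1-o(1))z\psi(\eta')$. Let $\epsilon\downarrow0$, noting that $\psi(\eta)/\sqrt\eta$ extends to a positive continuous function on $[0,\infty)$. ∎

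**Proof of Theorem 3.3.** Fix $M$, and put $d=|M|+1$ and $\Gamma=E\zeta\zeta'$. Let $B$ be the smallest odd integer exceeding $C_0(d+h_M)$. Form $B$ disjoint blocks of $m=\lfloor n/B\rfloor$ cases, and put $\epsilon=2\sqrt{\kappa/m}$. If $m=0$ or $\epsilon>1/8$, report the whole line.

Call a block bad for $v$ if its mean of $(v'\zeta_i)^2$ differs from $v'\Gamma v$ by more than $\epsilon v'\Gamma v$. By Chebyshev's inequality this has probability at most $1/4$. The set of bad blocks is determined by the signs of $2B$ quadratic polynomials in $v\in\mathbb R^d$. These have at most $(32eB/d)^d$ sign patterns (Goldberg and Jerrum, 1995, Corollary 2.1).

Apply (F2) to the blocks. For a large universal $C_0$, with probability at least $1-\gamma\pi_M$ fewer than half of the blocks are bad for each $v$. On this event, the median $S(v)$ of the block means satisfies
$$|S(v)-v'\Gamma v|\le\epsilon v'\Gamma v\qquad\text{for all }v.$$

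Let $\tilde\Gamma$ be the first positive definite rational matrix, in a fixed enumeration, with $|S(v)-v'\tilde\Gamma v|\le2\epsilon v'\tilde\Gamma v$ for all $v$. Report the whole line if there is none. On the above event $\tilde\Gamma$ exists, and
$$(1-4\epsilon)\Gamma\preceq\tilde\Gamma\preceq(1+4\epsilon)\Gamma.$$
Let $\tilde\beta$ and $\tilde\sigma^2$ be the minimizer and the minimum of $(-b',1)\tilde\Gamma(-b',1)'$ over $b$. Then $\sigma_M^2/2\le\tilde\sigma^2\le3\sigma_M^2/2$.

Put $v^\star=(-\beta_M^{\star\prime},1)'$ and $v=((\tilde\beta-\beta_M^\star)',0)'$. The normal equations give $v'\Gamma v^\star=0$ and $v'\tilde\Gamma(v^\star-v)=0$. Hence
$$\tfrac12v'\Gamma v\le v'\tilde\Gamma v=v'(\tilde\Gamma-\Gamma)v^\star\le4\epsilon\,\sigma_M\sqrt{v'\Gamma v},$$
so that $\sqrt{v'\Gamma v}\le12\epsilon\tilde\sigma$. By Markov's inequality, the interval $x_0[M]'\tilde\beta\pm12\epsilon\tilde\sigma/\sqrt\alpha$ has conditional coverage at least $1-\alpha$. A union bound over $M$ completes the proof. ∎

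## Appendix C: Proof for Section 4

**Proof of Proposition 4.1.** Take $\sigma=1$, and put $H=\log|\mathcal M_k|$ and $G_M=X[M]'X[M]/n$.

(a) By (F3), $\max_M\|G_M-I\|=o_p(1)$. This gives the claim about $s_{\hat M}$. The union bound gives $K_1(x_0)\le(1+o(1))\sqrt{2H}$.

For the reverse inequality, the variables $Z_j=X_j'U/\|U\|$ are i.i.d. standard normal and independent of $x_0$. Among the indices with $1\le x_{0j}\le1+\epsilon$, let $M$ contain those with the $k$ largest $Z_j$. With probability tending to one, these all exceed $(1-\epsilon)\sqrt{2\log(p/k)}$. By (F1) and a union bound, $\|Z[M]\|=O_p(\sqrt H)$. Therefore
$$\frac{s_M'U}{\|s_M\|}=\frac{\|U\|}{\sqrt n}\,\frac{x_0[M]'G_M^{-1}Z[M]}{(x_0[M]'G_M^{-1}x_0[M])^{1/2}}\ge\Big(\frac{1-\epsilon}{1+\epsilon}-o_p(1)\Big)\sqrt{2H}.\tag{14}$$
An event whose probability tends to one also has conditional probability tending to one in probability. So the same lower bound holds for $K_1(x_0)$.

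(b) Let $f=0$, and let $\mathcal L$ be the equal mixture of $N(0,I_p)$ and the point mass at $n^{-1}\mathbf 1$. Select the $k$ largest $X_j'Y$. The non-Gaussian rows do not affect this ranking. They change $G_M$ by $O(k/n^2)$ and $X[M]'U/\sqrt n$ by $O_p(\sqrt k/n)$ in norm.

Apply the calculation in (14) to the Gaussian rows, of which there are about $n/2$. The standardized error at $x_0=n^{-1}\mathbf 1$ is then at least $(1-o_p(1))\sqrt{2H}$. This $x_0$ has probability $1/2>\alpha$. ∎
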